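# Out of Their Depth: An Average-Case Transformer Depth Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed-precision transformers with $k+1$ layers recognize languages that those with $k$ layers do not. Is the extra layer needed on typical inputs, or only on rare ones? We show that it can be needed just to beat guessing. For every $k$, we give a two-letter language, defined by a C-RASP program of depth $k+1$, on which every depth-$k$ fixed-precision transformer has accuracy at most $1/2+n^{-1/16+o(1)}$ on uniformly random strings of length $n$. The bound allows arbitrary absolute position encodings, RoPE with arbitrary angles, ALiBi, unmasked attention, and padding. It extends to models whose size grows polynomially with $n$, with a smaller exponent, and to real-valued softmax transformers under norm and Lipschitz bounds. The proof first turns each layer into one round of communication. It then finds a chain of $k$ table lookups inside a random walk.

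## 1 Introduction

Yang, Cadilhac, and Chiang (2025) proved that fixed-precision transformers form a strict hierarchy by depth. They showed that these transformers are equivalent, depth for depth, to C-RASP (Yang and Chiang, 2024). They then showed that the language $L_{k+1}$ of strings with $k+1$ alternating runs of $a$'s and $b$'s needs depth exactly $k+1$.

That theorem guarantees that a shallow transformer makes mistakes, but not that it makes many. On uniformly random strings, rejecting everything is almost always right for $L_{k+1}$. Even on the distribution used in their experiments, a model one layer too shallow for $L_8$ reaches 96% accuracy at the training lengths. So the theorem leaves open whether every deep C-RASP program has a good shallow approximation.

We show that it does not. **There is a language $K_{k+1}\subseteq\{a,b\}^*$ of C-RASP depth $k+1$ on which depth-$k$ transformers are essentially no better than a coin flip.** On uniformly random strings of length $n$, a depth-$k$ transformer of size $s$ (Definition 2.1) has accuracy at most
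$$\frac12+O\!\left(\frac{k^2\,(s+\log^2 n)^{1/4}}{n^{1/16}}\right).$$
A fixed-precision transformer has size $O(\log n)$. The exponents do not depend on $k$, so the bound remains meaningful when both size and depth grow polynomially.

The result also widens the scope of the hierarchy. Yang et al. (2025) treat future-masked transformers with ALiBi, or with sinusoidal or rotary encodings whose angles are rational multiples of $\pi$. Here **the shallow model may use any absolute position encoding, any rotation angles, unmasked attention, and different weights at each length**. The deep model needs none of these.

Several other depth separations are known. Yang et al. (2024) proved one for unique-hard attention, and Sanford et al. (2024) proved a conditional one for softmax attention. Chen et al. (2024) proved an unconditional one for masked transformers of growing width and precision. Their model class is incomparable with ours (Section 5). Zubić et al. (2026) separate $k$ from $k+4$ layers of state-space models. All of these are stated for worst-case inputs. The transformer results compare as follows.

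| | lower bound applies to | unconditional | deep model has fixed size and precision | inputs |
|---|---|---|---|---|
| Yang et al. (2024) | unique-hard attention | **yes** | **yes** | worst case |
| Sanford et al. (2024) | softmax, growing size | no | no | worst case |
| Chen et al. (2024) | masked softmax, growing size | **yes** | no | worst case |
| Yang et al. (2025) | masked softmax, fixed precision | **yes** | **yes** | worst case |
| This paper | masked or unmasked softmax (Section 2.1) | **yes** | **yes** | **uniformly random** |

For Boolean circuits, the corresponding step from a worst-case to an average-case hierarchy was taken by Rossman et al. (2015). We know of no earlier such theorem for C-RASP.

## 2 Preliminaries

Throughout, $\Sigma=\{a,b\}$, $n\ge2$, $[n]=\{1,\dots,n\}$, and $\log$ has base 2. We write $\mathbb I[\cdot]$ for an indicator. Constants in $O(\cdot)$ are absolute unless we say otherwise.

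We read a function $f\colon\Sigma^n\to[0,1]$ as a probability of acceptance. Its *accuracy* on a language $K$ is
$$\mathbb E\big[f(w)\,\mathbb I[w\in K]+(1-f(w))\,\mathbb I[w\notin K]\big],$$
where $w$ is uniform in $\Sigma^n$. If $f$ takes only the values 0 and 1, this is the fraction of strings classified correctly.

### 2.1 Transformers

The positions are $0,\dots,n'$, where $n'\ge n$. Position 0 holds $\texttt{<BOS>}$, positions $1,\dots,n$ hold the input, and any others hold fixed padding symbols. A transformer of depth $k$ computes
$$h_i^{(0)}=e_i(w_i),\qquad h_i^{(\ell)}=f_i\big(h_i^{(\ell-1)},c_{i,1},\dots,c_{i,H}\big),$$
and outputs $\mathrm{out}(h_{n'}^{(k)})\in[0,1]$. The scalars $c_{i,1},\dots,c_{i,H}$ are computed by $H$ heads from the states $h_j=h_j^{(\ell-1)}$. A vector-valued head counts as several scalar heads. Every map may depend on the layer, the head, and $n$. We consider two kinds of head.

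**Definition 2.1.** In a *rounded transformer*, the states and the maps $e_i,f_i,\mathrm{out}$ are arbitrary, and each head computes
$$c_i=\sum_{j=0}^{n'}a_j\big(q_i(h_i),\,h_j,\,\mathrm{clip}(i-j)\big).$$
Here $q_i$ takes values in $[M]$, $a_j$ takes integer values in $[-2^p,2^p]$, and $\mathrm{clip}$ truncates to $[-\Delta,\Delta]$, where $\Delta\ge1$. The *size* of the transformer is $HM\Delta(p+\log n)$.

This includes the *fixed-precision transformers* of Yang et al. (2025, Appendix B). Their attention output is a function of exact sums of rounded terms. Each term depends on $i$ only through the mask and a fixed-precision query, so $H,M,\Delta,p$ are constants. They remain constants under the following changes.

- The mask may be removed, reversed, or restricted to a constant window.
- Any absolute position encoding may be put into $e_i$.
- RoPE may use any angles, with the rotation at each position rounded to fixed precision. We regard that rotation as part of the query.
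- ALiBi may be used, since its rounded weights vanish beyond a constant distance (Yang et al., 2025, Appendix F).

**Definition 2.2.** In a *real-valued transformer*, the states are real vectors, and each head computes
$$c_i=\frac{\sum_j \exp\big(q_i(h_i)\cdot \kappa_j(h_j)+\beta(i-j)\big)\,v_j(h_j)}{\sum_j \exp\big(q_i(h_i)\cdot \kappa_j(h_j)+\beta(i-j)\big)}.$$
The queries $q_i$ and keys $\kappa_j$ take values in $[-B,B]^d$, and $v_j$ takes values in $[-2^p,2^p]$, where $B,p\ge1$. The maps $q_i,\kappa_j,v_j,f_i,\mathrm{out}$ are $2^p$-Lipschitz in the sup norm. The bias $\beta\colon\mathbb Z\to\mathbb R\cup\{-\infty\}$ is finite at 0. On each of the rays $[\Delta,\infty)$ and $(-\infty,-\Delta]$, it is affine or identically $-\infty$.

The bias accounts for masks and ALiBi. The dependence of $q_i$ and $\kappa_j$ on position accounts for RoPE.

### 2.2 Temporal logics with counting

The logic $\mathsf{TL}[\overleftarrow\#]$, which is equivalent to C-RASP, has the syntax
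$$\phi::=Q_\sigma\mid t_1<t_2\mid\neg\phi\mid\phi_1\wedge\phi_2,\qquad t::=\overleftarrow\#[\phi]\mid t_1+t_2\mid1.$$
At position $i$, the formula $Q_\sigma$ says that $w_i=\sigma$, and $\overleftarrow\#[\phi]$ is the number of positions $j\le i$ satisfying $\phi$. A string is accepted if the formula holds at its last position. *Depth* is the nesting depth of counting terms. We use subtraction and equality as abbreviations.

**Theorem 2.3** (Yang et al., 2025, Theorem 3.1). *A language $K$ has a $\mathsf{TL}[\overleftarrow\#]$ formula of depth $k$ exactly when some depth-$k$ future-masked fixed-precision transformer without position encodings recognizes $\texttt{<BOS>}\cdot K$.*

Our lower bound also covers $\mathsf{TL}[\overleftarrow\#,\overrightarrow\#,\mathsf{Pos}]$. This logic adds counting over $j\ge i$ and arbitrary predicates of $i$ and $n$. A depth-$k$ formula with $H$ distinct counting terms is a depth-$k$ rounded transformer of size $O(H\log n)$. Indeed, take $M=\Delta=1$, and let layer $\ell$ add the counts of depth $\ell$ to the state.

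### 2.3 Random walks

Let $V_0=0,V_1,\dots$ be a simple random walk on $\mathbb Z$. Its *local time* at $z$ is $\mathcal L_m(z)=|\{0\le j<m:V_j=z\}|$. The next two lemmas are standard, and Appendix A proves them in the form we need.

**Lemma 2.4.** *For all $m\ge1$, $z\in\mathbb Z$, and $r\ge0$:*

(a) $\Pr[V_m=z]\le m^{-1/2}$ *and* $\mathbb E\,\mathcal L_m(z)\le2\sqrt m$;

(b) $\Pr[\mathcal L_m(z)\le r]\le2(|z|+r)/\sqrt m$ *and* $\mathbb E[\mathcal L_m(0)^{-1/2}]\le3m^{-1/4}$;

(c) $\mathbb E[(\mathcal L_m(z)-\mathcal L_m(0))^2]\le8z^2+32|z|\sqrt m$.

**Lemma 2.5.** *Let $x_1,x_2,\dots$ be independent uniform signs. Give each index $j$ an integer label determined by $x_1,\dots,x_{j-1}$, and suppose that every label almost surely occurs infinitely often. Then the subsequences with different labels are mutually independent, and each consists of independent uniform signs.*

### 2.4 Flipping languages

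Encode a string by $x_j=+1$ if $w_j=a$ and $x_j=-1$ if $w_j=b$.

**Definition 2.6.** Put $D^0_i=0$, and for $t\ge1$ let
$$S^t_i=\sum_{j=1}^ix_j-2D_i^{t-1},\qquad D^t_i=\sum_{j=1}^ix_j\,\mathbb I[S^t_{j-1}=0].$$
For $k\ge1$, the *flipping language* $K_{k+1}$ is $\{w\in\Sigma^*:D^k_{|w|}>0\}$.

Thus $S^1$ is the walk with steps $x_j$. The walk $S^{t+1}$ also takes the step $x_j$, except that it takes $-x_j$ when $S^t$ is leaving zero. A string is in $K_{k+1}$ if most of the symbols following zeros of $S^k$ are $a$'s.

**Example 2.7.** The string $abbaabbb$ belongs to $K_3$ but not to $K_2$.

| | $a$ | $b$ | $b$ | $a$ | $a$ | $b$ | $b$ | $b$ |
|---|---|---|---|---|---|---|---|---|
| $S^1$ | 1 | 0 | −1 | 0 | 1 | 0 | −1 | −2 |
| $D^1$ | 1 | 1 | 0 | 0 | 1 | 1 | 0 | 0 |
| $S^2$ | −1 | −2 | −1 | 0 | −1 | −2 | −1 | −2 |
| $D^2$ | 1 | 1 | 1 | 1 | 2 | 2 | 2 | 2 |

Each step of $S^t$ is $x_j$ times a sign determined by the earlier symbols. On a random input, therefore, **every $S^t$ is a simple random walk**, and its steps after any stopping time are independent of the past. Walks obtained by such sign changes are called bootstrap random walks (Collevecchio et al., 2022). Note that $S^t$ can vanish only at even times.

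**Lemma 2.8.** *$K_{k+1}$ is definable in $\mathsf{TL}[\overleftarrow\#]$ at depth $k+1$.*

*Proof.* Let $Z_0$ be false, let $\oplus$ denote exclusive or, and define
$$U_t=Q_a\oplus Z_{t-1},\qquad C_t=\overleftarrow\#[U_t]-\overleftarrow\#[\neg U_t],\qquad Z_t=(U_t\wedge C_t=1)\vee(\neg U_t\wedge C_t=-1).$$
By induction on $t$, at position $i$ the formula $U_t$ says that $S^t$ steps up, $C_t$ equals $S^t_i$, and $Z_t$ says that $S^t_{i-1}=0$. Also, $Z_t$ has depth $t$. So $\overleftarrow\#[Z_k\wedge Q_b]<\overleftarrow\#[Z_k\wedge Q_a]$ defines $K_{k+1}$. ∎

## 3 Transformers as Protocols

Partition $[n]$ into intervals, and give each player the symbols in one interval. In each *round*, all players simultaneously broadcast $s$ bits. A message depends only on the player's own symbols and the messages of earlier rounds.

**Definition 3.1.** A function $f\colon\Sigma^n\to[0,1]$ is *$(k,s)$-communicable* if every such partition has a $k$-round protocol whose transcript, on each input $w$, determines a number in $[0,1]$ within $1/n$ of $f(w)$.

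**Theorem 3.2.**

(a) *A depth-$k$ rounded transformer of size $s$ is $(k,O(s))$-communicable.*

(b) *A depth-$k$ real-valued transformer is $(k,O(\Delta Hg^{d+2}))$-communicable for some $g=O(kdB^2+kp+\log n)$.*

Simulating a layer by one exchange of block summaries is an established idea. Sanford et al. (2024) use it for kernel attention, and Zubić et al. (2026) use it for state-space models. Part (b) combines it with polynomial approximation of attention, as in Alman and Song (2023).

*Proof.* See Appendix B. ∎

## 4 Depth Hierarchy

We now prove that no $(k,s)$-communicable function with small $s$ predicts $K_{k+1}$. The argument follows the round-by-round pattern of pointer-chasing lower bounds (Nisan and Wigderson, 1993; Yehudayoff, 2020). In those bounds, the input is a list of independent tables. Here it is an unstructured random string, and the main task is to find the tables.

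### 4.1 Intuition

Take $k=1$, and suppose that one player holds a short prefix and another holds the rest. The second player does not know the height $z$ at which $S^1$ enters its interval. The symbols that count towards $D^1$ are those following visits of its own walk to $-z$. Different values of $z$ select disjoint sets of positions. So its substring acts as a table with independent entries, and the entering height acts as a pointer. A short message sent before the pointer is known says little about the selected entry.

For larger $k$, the entry selected by $S^t$ in one interval controls the height of $S^{t+1}$ at the start of the next. Each round uncovers only one more height.

There are three obstacles.

1. A walk may have no zeros in a fixed interval. We therefore choose the intervals according to the input.
2. All the walks use the same symbols. We obtain independent entries from swaps $ab\leftrightarrow ba$, most of which leave $S^1,\dots,S^t$ unchanged at even times.
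3. The number of symbols read from the last table depends on the pointer. We replace it with a nearby local time that does not.

### 4.2 Blocks and pointers

Fix $k\ge1$ and $s\ge\log^2n$, and put
$$\eta=s^{1/4}n^{-1/16}.$$
We aim for accuracy at most $1/2+O(k^2\eta)$, so we may assume $k\eta\le1/10$. Let $R,m,u$ be the least even integers with
$$R\ge\eta^4\sqrt n,\qquad m\ge\eta^6n,\qquad u\ge\eta^4n.$$
Each right-hand side is at least 1, so rounding increases it by a factor of at most 3. Hence $R\le u$, $m\le u/2$, and $ku\le n/2$. We also set
$$\rho=R^{-1/2}\le\eta^{-2}n^{-1/4}=\eta^2/s.\tag{1}$$

Extend the input to an infinite sequence of independent uniform signs. Define even stopping times
$$\tau_0=0,\qquad\tau_1=R,\qquad\tau_{t+1}=\min\{i\ge\tau_t+m:S^1_i=S^1_{\tau_t}\}\quad(1\le t<k).$$
For $t\le k$, the *block* $X_t$ consists of the symbols at positions $(\tau_{t-1},\tau_t]$. The block $X_{k+1}$ is the infinite remainder. At the cut $\tau_t$, define the *pointer* and the *lower state* by
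$$P_t=S^t_{\tau_t},\qquad\sigma_t=(S^1_{\tau_t},\dots,S^{t-1}_{\tau_t}).$$
Let $\Gamma$ be the event $\tau_k\le ku$, and write $\mathbb E_\Gamma[W]$ for $\mathbb E[W\,\mathbb I[\Gamma]]$.

**Lemma 4.1.** *We have $\Pr[\neg\Gamma]=O(k\eta)$. For all $r,t\in[k]$,*
$$\mathbb E\big[\big((D^r_{\tau_t})^2+P_t^2\big)\,\mathbb I[\tau_t\le ku]\big]=O(\sqrt k\,\eta^2\sqrt n).$$

*Proof.* In the first $m$ steps of any of $X_2,\dots,X_k$, the walk $S^1$ has expected absolute displacement at most $\sqrt m$. By Lemma 2.4(b) with $r=0$, the block is longer than $u$ with probability at most $2\sqrt m/\sqrt{u-m}=O(\eta)$. A union bound gives the first claim.

The process $D^r$ is a martingale whose squared increments count the zeros of $S^r$. By Lemma 2.4(a), its second moment at time $\min(\tau_t,ku)$ is at most $2\sqrt{ku}$. Finally, $P_t=S^1_R-2D^{t-1}_{\tau_t}$ and $\mathbb E[(S^1_R)^2]=R$. ∎

Divide $X_2,\dots,X_k$ into *pairs* $(x_{j+1},x_{j+2})$ with $j$ even. We call $j$ the *start* of the pair. A pair is *mixed* if its symbols differ, and its *orientation* is then $x_{j+1}$. The *skeleton* is the sequence of sums $x_{j+1}+x_{j+2}$ over all these pairs.

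The cuts can be found by reading these sums from left to right. So the skeleton determines the cuts and $\Gamma$, and specifying it constrains nothing except these sums. Given the skeleton, the symbols of $X_1$, all the orientations, and the symbols of $X_{k+1}$ are independent uniform signs. In particular, the blocks are conditionally independent.

### 4.3 Tables

For each $t\in[k]$, we construct from $X_{t+1}$ a *table* of sign strings $(Y^t_z)_{z\in\mathbb Z}$. The construction may use the skeleton and $\sigma_t$, but it does not use $P_t$.

**Middle tables.** Let $t<k$. Since zeros occur only at even times, for even $j$ and $r\ge1$ we have
$$S^{r+1}_{j+2}-S^{r+1}_j=x_{j+1}+x_{j+2}-2x_{j+1}\,\mathbb I[S^r_j=0].\tag{2}$$
Call a pair of $X_{t+1}$ with start $j$ *exposed* if one of $S^1_j,\dots,S^{t-1}_j$ is zero. Its *address* is $P_t-S^t_j$.

Given the skeleton and $\sigma_t$, scan the pairs from left to right, reading the orientation of a mixed pair only if it is exposed. By (2), this is enough to keep track of $S^1,\dots,S^{t-1}$ and $S^t-P_t$ at even times. Let $E_{t+1}$ be the list of orientations read. Together with the skeleton and $\sigma_t$, it determines which pairs are exposed and the address of every pair. Let $Y^t_z$ list the orientations of the unexposed mixed pairs with address $z$.

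**Lemma 4.2.** *Let $t<k$, and fix the skeleton and $\sigma_t$.*

(a) *Given $E_{t+1}$, the entries $Y^t_z$ are independent uniform strings of known lengths.*

(b) *The values $\sigma_{t+1}$ and $P_{t+1}+2\,\mathrm{sum}(Y^t_{P_t})$ are determined by $X_1,\dots,X_t$ and $E_{t+1}$.*

*Proof.* The scan is a decision tree, so the orientations it does not read remain independent and uniform. Different addresses select disjoint sets of them. This proves (a).

The scan determines the changes in $S^1,\dots,S^t$ over the block, which gives $\sigma_{t+1}$. Now sum (2) over the block with $r=t$. The last term contributes exactly for the pairs with address $P_t$. Their first symbols are known from the skeleton or the scan, apart from those listed in $Y^t_{P_t}$. ∎

Next we show that the selected entry is long, unless many of its pairs are exposed. Let $o^t_z$ be the number of exposed pairs with address $z$ and start in $[\tau_t,\tau_t+m)$.

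**Lemma 4.3.** *For $t<k$,*
$$\mathbb E\sum_zo^t_z\le2k\sqrt m,\qquad\Pr\big[\Gamma\text{ and }|Y^t_{P_t}|+o^t_{P_t}<2R\big]=O(k\eta).$$

*Proof.* The first claim is Lemma 2.4(a), applied to $S^1,\dots,S^{t-1}$ after time $\tau_t$.

For the second, condition on the input up to $\tau_t$, and note that $\Gamma$ implies $\tau_t\le ku$. By Lemmas 2.4(b) and 4.1, the probability that $\Gamma$ holds and $S^t$ has at most $8R$ zeros in $[\tau_t,\tau_t+m)$ is
$$O\!\left(\frac{k^{1/4}\eta n^{1/4}+R}{\sqrt m}\right)=O\big(k^{1/4}\eta^{-2}n^{-1/4}+\eta\big)=O(k\eta).$$
Now consider the first $8R$ zeros of $S^t$ from time $\tau_t$ on. Each is followed by two different symbols with probability $1/2$, independently. By Chebyshev's inequality, this happens at least $2R$ times except with probability $1/(2R)=O(\eta)$. Every such pair starting in $[\tau_t,\tau_t+m)$ is counted by $|Y^t_{P_t}|$ or by $o^t_{P_t}$. ∎

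**The last table.** The walk $V_j=S^k_{\tau_k+j}-P_k$ is a function of $\sigma_k$ and $X_{k+1}$. Let $Y^k_z$ list the first $n$ symbols $x_{\tau_k+j+1}$ for which $V_j=-z$. By recurrence and Lemma 2.5, these entries are independent and uniform given $X_1,\dots,X_k$. So Lemma 4.2(a) also holds for $t=k$, with $E_{k+1}$ empty.

On $\Gamma$, let $N=\mathcal L_{n-\tau_k}(0)\in[n]$ be the local time of $V$ at zero. Let $A$ be the sum of the first $N$ symbols of $Y^k_{P_k}$.

**Lemma 4.4.** $\Pr\big[\Gamma\text{ and }|D^k_n-D^k_{\tau_k}-A|>3\eta n^{1/4}\big]=O(k\eta)$.

*Proof.* The difference $D^k_n-D^k_{\tau_k}$ is the sum of the first $N'=\mathcal L_{n-\tau_k}(-P_k)$ symbols of $Y^k_{P_k}$. By Lemmas 2.4(c) and 4.1,
$$\mathbb E_\Gamma[(N-N')^2]\le\mathbb E_\Gamma\big[8P_k^2+32|P_k|\sqrt n\big]=O(k\eta n^{3/4}).$$
So the probability that $\Gamma$ holds and $|N-N'|>n^{3/8}$ is $O(k\eta)$.

The string $Y^k_{P_k}$ is uniform. By Hoeffding's inequality and a union bound, except with probability $2/n$, every segment of it has sum at most $\sqrt{6\ell\ln n}$ in absolute value, where $\ell$ is the length of the segment. Apply this to the segment between $N$ and $N'$. Since $s\ge\log^2n$,
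$$\sqrt{6n^{3/8}\ln n}\le3s^{1/4}n^{3/16}=3\eta n^{1/4}.\qquad∎$$

### 4.4 Conditioning and hiding lemmas

We use the following inequality, familiar from parallel repetition (Raz, 1998).

**Lemma 4.5** (Conditioning Lemma). *Let $(Y_z)$ be countably many independent random variables with finite ranges, and let $\mathcal A$ be an event of positive probability. Let $\delta(z)$ be the total variation distance between the law of $Y_z$ and its law given $\mathcal A$. Then $\sum_z\delta(z)^2\le\frac12\ln(1/\Pr[\mathcal A])$.*

*Proof.* See Appendix A.3. ∎

Fix a $(k,s)$-communicable function $f$. For each skeleton satisfying $\Gamma$, choose a protocol for the partition $(\tau_0,\tau_1],\dots,(\tau_{k-1},\tau_k],(\tau_k,n]$. On $\Gamma$, we reveal information in stages. Start with $\mathcal F_1$, the skeleton. For $t=1,\dots,k$:

1. Obtain $\mathcal G_t$ from $\mathcal F_t$ by revealing $E_{t+1}$ and the round-$t$ messages of players $t+1,\dots,k+1$. If $t=k$, also reveal $N$.
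2. Obtain $\mathcal F_{t+1}$ from $\mathcal G_t$ by revealing $X_t$.

By induction, $\mathcal F_t$ determines $X_1,\dots,X_{t-1}$ and all messages of the first $t-1$ rounds. For $t\le k$, it also determines $\sigma_t$, by Lemma 4.2(b).

Let $\pi_t(z)=\Pr[P_t=z\mid\mathcal F_t]$. Let $\delta_t(z)$ be the total variation distance from uniform of the law of $Y^t_z$ given $\mathcal G_t$.

**Lemma 4.6.** *For $t\in[k]$:*

(a) *The law of $P_t$ given $\mathcal G_t$ is $\pi_t$. The law of $X_{t+1}$ given $\mathcal F_{t+1}$ is the same as its law given $\mathcal G_t$.*

(b) $\mathbb E_\Gamma\sum_z\delta_t(z)^2\le ks$.

*Proof.* Each revealed item is a function of a single block and of information already revealed. Hence the blocks stay conditionally independent throughout. The conditional law of each block is its law given the skeleton, conditioned on agreement with the items revealed about that block.

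Given $\mathcal F_t$, the pointer $P_t$ is a function of $X_t$, while step 1 concerns only later blocks. Step 2 concerns only $X_t$. This proves (a).

For (b), let $\mu$ be the law of $X_{t+1}$ given the skeleton, $\sigma_t$, and $E_{t+1}$. Its law given $\mathcal G_t$ is $\mu$ conditioned on an event $\mathcal A$. This event says that the block produces its $t$ observed messages, and also the observed $N$ if $t=k$. By Lemmas 4.2(a) and 4.5,
$$\sum_z\delta_t(z)^2\le\tfrac12\ln(1/\mu(\mathcal A)).$$

To average the right-hand side, fix the skeleton, all blocks other than $X_{t+1}$, and $E_{t+1}$. Then $X_{t+1}$ has law $\mu$. Running the protocol makes its first $t$ messages, together with $N$ if $t=k$, a function of $X_{t+1}$ with at most $2^{ts}n\le2^{2ks}$ values. These messages determine those of the other players, round by round. So $\mathcal A$ is exactly the fiber of this function containing $X_{t+1}$. The mean of $\ln(1/\mu(\mathcal A))$ is therefore the entropy of the function, which is at most $2ks$. ∎

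We measure how far a pointer is from being well spread by
$$\varepsilon_t=\mathbb E_\Gamma\sum_z\max\{\pi_t(z)-\rho,\,0\}.$$
This quantity grows only additively from round to round, which is why our exponents do not depend on $k$.

**Lemma 4.7** (Hiding Lemma). $\mathbb E_\Gamma[\delta_k(P_k)]=O(k^2\eta)$.

*Proof.* Let $\gamma(z)\ge0$ be any numbers determined by $\mathcal G_t$. We claim that
$$\mathbb E_\Gamma\min\{1,\ \delta_t(P_t)+\gamma(P_t)\}\le\varepsilon_t+\sqrt k\,\eta+\rho\,\mathbb E_\Gamma\sum_z\gamma(z).\tag{3}$$
By Lemma 4.6(a), we may condition on $\mathcal G_t$ and average over $P_t\sim\pi_t$. Split $\pi_t$ into $\pi'=\min\{\pi_t,\rho\}$ and the remainder. The remainder contributes at most $\varepsilon_t$. Next, $\sum_z\pi'(z)\gamma(z)\le\rho\sum_z\gamma(z)$. Finally, $\sum_z\pi'(z)^2\le\rho$, so Cauchy–Schwarz, Lemma 4.6(b), and (1) give
$$\mathbb E_\Gamma\sum_z\pi'(z)\delta_t(z)\le\sqrt{\rho ks}\le\sqrt k\,\eta.$$
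This proves (3).

The pointer $P_1$ is a sum of $R$ uniform signs, independent of the skeleton. So $\varepsilon_1=0$ by Lemma 2.4(a).

Now let $t<k$ and condition on $\mathcal F_{t+1}$. By Lemma 4.2(b), $P_{t+1}$ is a known integer minus $2\,\mathrm{sum}(Y^t_{P_t})$. Suppose that $|Y^t_{P_t}|\ge R$. If this entry were uniform, each value of $P_{t+1}$ would have probability at most $\rho$. By Lemma 4.6(a), the entry is within $\delta_t(P_t)$ of uniform, so the mass of $\pi_{t+1}$ in excess of $\rho$ is at most $\delta_t(P_t)$.

If instead $|Y^t_{P_t}|<R$, then either $o^t_{P_t}\ge R$ or $|Y^t_{P_t}|+o^t_{P_t}<2R$. In every case,
$$\sum_z\max\{\pi_{t+1}(z)-\rho,0\}\le\min\{1,\ \delta_t(P_t)+o^t_{P_t}/R\}+\mathbb I\big[|Y^t_{P_t}|+o^t_{P_t}<2R\big].$$
Apply (3) with $\gamma(z)=o^t_z/R$, and use Lemma 4.3:
$$\varepsilon_{t+1}\le\varepsilon_t+\sqrt k\,\eta+\frac{2k\rho\sqrt m}R+O(k\eta)=\varepsilon_t+O(k\eta).$$
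The last step uses $\sqrt m/R=O(1/\eta)$ and $\rho\le\eta^2$. Hence $\varepsilon_k=O(k^2\eta)$. The lemma follows from (3) with $t=k$ and $\gamma=0$. ∎

### 4.5 Non-approximability results

**Theorem 4.8.** *Let $k\ge1$ and $s\ge\log^2n$. Every $(k,s)$-communicable function has accuracy at most $1/2+O(k^2s^{1/4}n^{-1/16})$ on $K_{k+1}$.*

*Proof.* On $\Gamma$, the information $\mathcal F=\mathcal F_{k+1}$ determines the transcript, and hence determines $f(w)$ to within $1/n$. So the accuracy is at most
$$\frac1n+\Pr[\neg\Gamma]+\mathbb E_\Gamma\max\big\{\Pr[D^k_n>0\mid\mathcal F],\ \Pr[D^k_n\le0\mid\mathcal F]\big\}.\tag{4}$$
The first two terms are $O(k\eta)$.

Put $v=|D^k_{\tau_k}|+3\eta n^{1/4}$, and let $\mathcal B$ be the event in Lemma 4.4. Outside $\mathcal B$, the inequality $D^k_n>0$ implies $A\ge-v$, and $D^k_n\le0$ implies $A\le v$.

The values $v$, $N$, and $P_k$ are all determined by $\mathcal F$. If $Y^k_{P_k}$ were uniform given $\mathcal F$, then $A$ would be a sum of $N$ uniform signs. By symmetry and Lemma 2.4(a), each of the events $A\ge-v$ and $A\le v$ would have probability at most $1/2+(v+1)/\sqrt N$. By Lemma 4.6(a), the maximum in (4) is therefore at most
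$$\frac12+\frac{v+1}{\sqrt N}+\delta_k(P_k)+\Pr[\mathcal B\mid\mathcal F].$$

The last two terms contribute $O(k^2\eta)$, by Lemmas 4.7 and 4.4. For the second term, condition on $X_1,\dots,X_k$. These determine $v$, $\tau_k$, and $\Gamma$, and on $\Gamma$ we have $n-\tau_k\ge n/2$. By Lemmas 2.4(b) and 4.1,
$$\mathbb E_\Gamma\frac{v+1}{\sqrt N}=O(n^{-1/4})\,\mathbb E_\Gamma[v+1]=O(k^{1/4}\eta).$$
So (4) is at most $1/2+O(k^2\eta)$. ∎

Combining this with Theorem 3.2(a), and Lemma 2.8 with Theorem 2.3, gives our main result.

**Theorem 4.9.** *Let $k\ge1$. A single depth-$(k+1)$ future-masked fixed-precision transformer without position encodings recognizes $K_{k+1}$ at all lengths. Every depth-$k$ rounded transformer of size $s$ has accuracy on $K_{k+1}$ at most*
$$\frac12+O\big(k^2(s+\log^2n)^{1/4}n^{-1/16}\big).$$
*In particular:*

(a) *Every depth-$k$ fixed-precision transformer, with any of the masks and encodings of Section 2.1, has accuracy at most $1/2+O(n^{-1/16}\sqrt{\log n})$. So does every depth-$k$ formula of $\mathsf{TL}[\overleftarrow\#,\overrightarrow\#,\mathsf{Pos}]$. Here the constant depends on the transformer or formula.*

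(b) *For large $n$ and all $k\le n^{1/40}$, accuracy $2/3$ at depth $k$ requires size $\Omega(n^{1/4}/k^8)$.*

The same language separates depths when nothing is rounded.

**Theorem 4.10.** *Fix $k$ and the head dimension $d$. Depth-$k$ real-valued transformers with $H,\Delta,B,p\le n^{o(1)}$ have accuracy at most $1/2+n^{-1/16+o(1)}$ on $K_{k+1}$. Depth $k+1$ achieves accuracy 1 with $H=\Delta=d=B=1$ and $p=O(\log n)$.*

*Proof.* The first claim follows from Theorems 3.2(b) and 4.8.

For the second, use no padding. Let the state be $(x_i,y_i)$, with $y_i=x_i$ initially and $x_0=0$. Each layer averages the $y_j$ using zero scores and a future mask. If $y_i$ is the $i$-th step of $S^t$, then $c_i=S^t_i/(i+1)$, so for $i\ge1$,
$$z_i=\max\{0,\,1-|(i+1)c_i-y_i|\}=\mathbb I[S^t_{i-1}=0].$$
Layer $t<k$ sets $y_i=x_i(1-2z_i)$, and layer $k$ sets $y_i=x_iz_i$. Layer $k+1$ then recovers $D^k_n$, and the output clips it to $[0,1]$. If $x_i$ and the attention values are clipped to $[-1,1]$ before use, all the maps are $O(n)$-Lipschitz. ∎

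Finally, the advantage over guessing cannot be bounded by anything smaller than an inverse polynomial. As in Rossman et al. (2015), this follows from the discriminator argument of Hajnal et al. (1993).

**Proposition 4.11.** *For every $k\ge1$ and every $n$, some depth-$k$ formula of $\mathsf{TL}[\overleftarrow\#,\overrightarrow\#,\mathsf{Pos}]$ with $O(k)$ distinct counting terms has accuracy at least $1/2+1/(2n^2)$ on $K_{k+1}$.*

*Proof.* Let $\chi=1$ on $K_{k+1}$ and $\chi=-1$ elsewhere. Then
$$\mathbb E[\chi D^k_n]=\mathbb E|D^k_n|\ge\mathbb E[(D^k_n)^2]/n\ge1/n.$$
So some position $j$ satisfies $\mathbb E[\chi\,x_j\,\mathbb I[S^k_{j-1}=0]]\ge n^{-2}$. Predict $x_j$ when $S^k_{j-1}=0$, and otherwise predict the better of the two constant answers. With position predicates, reading $x_j$ takes depth 1. Comparing the counts of $U_k$ and $\neg U_k$ before position $j$ takes depth $k$. ∎

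## 5 Limitations

The size in Definition 2.1 is linear in the number of possible queries, so Theorem 4.9 requires queries of fewer than $\frac14\log n$ bits per head. Chen et al. (2024) allow much longer queries, for masked transformers in the worst case. Theorem 4.10 allows real queries, but needs fixed head dimension together with norm and Lipschitz bounds. For limitations of real-valued transformers without such bounds, see Dooley et al. (2026). Neither theorem covers chain of thought.

The results are asymptotic. We have not optimized the exponent $1/16$, and we report no experiments.

Unlike the separating languages of Yang et al. (2025), ours are not regular. This is unavoidable. Regular languages in C-RASP are star-free (Yang et al., 2026), so their syntactic monoids are aperiodic. Any element $z$ of the minimal ideal then satisfies $zyz=z$ for all $y$. A random string is likely to contain a factor mapping to $z$ near each end. Hence reading a constant number of symbols at the two ends achieves any fixed accuracy below 1.

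## 6 Conclusion

The depth hierarchy for C-RASP and fixed-precision transformers holds on uniformly random binary strings. At every level, there is a language on which removing one layer takes the best accuracy from 1 to $1/2+o(1)$. Position encodings, bidirectional attention, and padding do not make up for that layer. It remains open to find the best exponent, and to learn whether trained models show the drop at practical lengths.

## References

- J. Alman and Z. Song. 2023. Fast attention requires bounded entries. *NeurIPS*.
- L. Chen, B. Peng, and H. Wu. 2024. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975.
- A. Collevecchio, K. Hamza, M. Shi, and R. J. Williams. 2022. Limit theorems and ergodicity for general bootstrap random walks. *Electronic Journal of Probability* 27.
- G. Dooley, A. Yang, Y. J. Zhu, D. Chiang, P. Cholak, and A. Pillay. 2026. VC dimension and expressivity of real-valued transformers. arXiv:2609.31999.
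- A. Hajnal, W. Maass, P. Pudlák, M. Szegedy, and G. Turán. 1993. Threshold circuits of bounded depth. *Journal of Computer and System Sciences* 46.
- N. Nisan and A. Wigderson. 1993. Rounds in communication complexity revisited. *SIAM Journal on Computing* 22.
- R. Raz. 1998. A parallel repetition theorem. *SIAM Journal on Computing* 27.
- B. Rossman, R. A. Servedio, and L.-Y. Tan. 2015. An average-case depth hierarchy theorem for Boolean circuits. *FOCS*. arXiv:1504.03398.
- C. Sanford, D. Hsu, and M. Telgarsky. 2024. Transformers, parallel computation, and logarithmic depth. *ICML*.
- A. Yang, M. Cadilhac, and D. Chiang. 2025. Knee-deep in C-RASP: A transformer depth hierarchy. *NeurIPS*.
- A. Yang and D. Chiang. 2024. Counting like transformers: Compiling temporal counting logic into softmax transformers. *COLM*. arXiv:2404.04393.
- A. Yang, D. Chiang, and D. Angluin. 2024. Masked hard-attention transformers recognize exactly the star-free languages. *NeurIPS*.
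- A. Yang, B. Veseli, C. Barloy, M. Cadilhac, A. Krebs, C. Paperman, H. Straubing, and M. Hahn. 2026. Algebraic decomposition theory for transformer length generalization. arXiv:2608.13433.
- A. Yehudayoff. 2020. Pointer chasing via triangular discrimination. *Combinatorics, Probability and Computing* 29.
- N. Zubić, Q. Li, Y. Wang, and D. Scaramuzza. 2026. On the expressive power and limitations of multi-layer SSMs. *TMLR*. arXiv:2604.14501.

## A Probability Preliminaries

### A.1 Proof of Lemma 2.4 (local times)

(a) The first bound is $\binom m{\lfloor m/2\rfloor}\le2^m/\sqrt m$. Summing it over times gives the second.

(b) We may assume that $r$ is an integer. Put $y=|z|+r$. The first claim is trivial if $y=0$ or $2y\ge\sqrt m$. Otherwise $m>4$ and $r+1\le2y<m/2$.

Let $T_y$ be the first passage time to $y$. It is a sum of $y$ independent copies of $T_1$, and a return time has the law of $1+T_1$. So the time of visit number $r+1$ to $z$ has the law of $T_y+r$. Put $m'=m-r-1\ge m/2$. By the reflection principle,
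$$\Pr[\mathcal L_m(z)\le r]=\Pr[T_y>m']=\Pr[-y\le V_{m'}<y]\le y/\sqrt{m'},$$
since only $y$ integers in this range have the right parity. This proves the first claim. The second follows from it:
$$\mathbb E[\mathcal L_m(0)^{-1/2}]\le\int_0^\infty\min\{1,\,2/(\xi^2\sqrt m)\}\,d\xi=2\sqrt2\,m^{-1/4}.$$

(c) Assume $z\ne0$. With $\operatorname{sgn}(0)=0$, the discrete Tanaka formula reads
$$\mathcal L_m(z)=|V_m-z|-|z|-\sum_{j<m}\operatorname{sgn}(V_j-z)(V_{j+1}-V_j),$$
as one checks step by step. Subtract the same formula for 0. The terms outside the sums contribute at most $2|z|$ in absolute value. The sums differ by a martingale whose increments have absolute value at most 2 and vanish unless $V_j$ lies between 0 and $z$ inclusive. By (a), its second moment is at most $8(|z|+1)\sqrt m\le16|z|\sqrt m$. Now use $(\alpha+\beta)^2\le2\alpha^2+2\beta^2$. ∎

### A.2 Proof of Lemma 2.5 (labelled subsequences)

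Specify each sign by its label and its rank among the signs with that label. Take any finite nonempty set of such specifications. Whether index $j$ supplies the last of these signs to appear is determined by $x_1,\dots,x_{j-1}$. On that event, so is the product of the others. Since $x_j$ is independent of the earlier signs, summing over $j$ shows that the product of all the specified signs has mean zero. Signs whose finite nonempty products all have mean zero are independent and uniform. ∎

### A.3 Proof of Lemma 4.5 (Conditioning Lemma)

It suffices to treat finitely many variables. Conditioning on $\mathcal A$ multiplies each joint probability by at most $1/\Pr[\mathcal A]$. So the relative entropy of the conditioned joint law with respect to the original is at most $\ln(1/\Pr[\mathcal A])$. Because the original law is a product, this relative entropy is at least the sum of the marginal relative entropies. By Pinsker's inequality, the term for $Y_z$ is at least $2\delta(z)^2$. ∎

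## B Proof of Theorem 3.2

Call positions $0,n,n+1,\dots,n'$ *public*. The last player includes $w_n$ in its first message, so all public symbols are known after round 1. Each player is responsible for the interval $J$ of its positions other than $n$.

We maintain the following invariant. After round $\ell\ge1$, each player knows the layer-$\ell$ states on its interval $J$, and the transcript determines the layer-$\ell$ states at public positions. In particular, after round $k$ the transcript determines the output. To maintain the invariant, it suffices that each player's round-$\ell$ message determines the contribution of $J$ to every layer-$\ell$ head, for every position $i\notin J$ and every possible query.

### B.1 Rounded transformers

For $i\notin J$, the vector $(\mathrm{clip}(i-j))_{j\in J}$ depends only on which side of $J$ contains $i$ and on $\min\{\Delta,\mathrm{dist}(i,J)\}$. So there are at most $2\Delta$ such vectors. For each of them, each head, and each query in $[M]$, the player sends the sum over $j\in J$. These are at most $2\Delta HM$ integers of absolute value at most $2^pn$, which proves (a).

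### B.2 Real-valued transformers

Here the invariant holds for approximate states. We first analyze one round, treating the current approximate states as the input to the layer. We abbreviate their queries, keys, and values by $q,\kappa_j,v_j$.

**Messages.** Fix a head. By the assumption on $\beta$, for $i\notin J$ the vector $(e^{\beta(i-j)})_{j\in J}$ is a known nonnegative multiple of one of at most $2\Delta$ known probability vectors $\lambda$. For each such $\lambda$ and each multi-index $\alpha\in\mathbb N^d$ with $|\alpha|<g$, the player sends
$$\sum_{j\in J}\lambda_j\kappa_j^\alpha\qquad\text{and}\qquad\sum_{j\in J}\lambda_j\kappa_j^\alpha v_j$$
to within $2^{-g}$. These numbers have absolute value at most $2^pB^g$. If $g\ge p+B$, each takes $O(g^2)$ bits, so the whole message takes $O(\Delta Hg^{d+2})$ bits.

**Error in one round.** Put $\Lambda=dB^2$, so that $|q\cdot\kappa_j|\le\Lambda$. A receiver uses the expansion $e^{q\cdot\kappa}=\sum_\alpha q^\alpha\kappa^\alpha/\alpha!$. The omitted terms have total absolute value at most $\sum_{r\ge g}\Lambda^r/r!\le2^{-g}e^{2\Lambda}$. Rounding the messages contributes at most $2^{-g}e^{dB}\le2^{-g}e^{\Lambda}$. So the receiver obtains both
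$$\sum_{j\in J}\lambda_je^{q\cdot\kappa_j}\qquad\text{and}\qquad\sum_{j\in J}\lambda_je^{q\cdot\kappa_j}v_j$$
to within $2^{p+1-g}e^{2\Lambda}$.

The first of these sums is at least $e^{-\Lambda}$. Put $\theta=2^{p+1-g}e^{3\Lambda}$. Adding over all intervals, the numerator and denominator of $c_i$ each have error at most $\theta$ times the true denominator. If $\theta\le1/2$, the error in $c_i$ is at most $\theta(1+2^p)/(1-\theta)\le2^{p+2}\theta$. The error in the new state is then at most $2^{2p+2}\theta$.

**Propagation.** Changing all states by at most $\epsilon$ changes each finite score by at most $2dB2^p\epsilon$. This changes the attention weights by at most $4dB2^p\epsilon$ in the $\ell_1$ norm. So an exact layer is $L$-Lipschitz with $L=5dB2^{3p}$. After $k$ rounds, the output has error at most $kL^k2^{3p+2}\theta$. Some $g=O(kdB^2+kp+\log n)$ makes this at most $1/n$, while also giving $g\ge p+B$ and $\theta\le1/2$. This proves (b). ∎
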